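# Tight Lower Bounds for Fully Corrective Conditional Gradient over the Spectrahedron

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber (2016) accelerated the conditional gradient (CG) method over the spectrahedron by adding a small regularizer to its eigenvector step. For a $\beta$-smooth and strongly convex objective, the expected error drops from $O(\beta/t)$ to $O(\beta/t^2)$ when the condition number and the smallest non-zero eigenvalue of the minimizer are constants. A more traditional remedy is to re-optimize over everything computed so far. We prove that the two standard exact forms of this correction give no worst-case improvement, even in that regime.

For every horizon $T$ we construct objectives in dimension $O(T)$ with a universally bounded condition number. On the first, the minimizer has rank one, and re-optimizing over the *span* of all computed eigenvectors leaves error $\Omega(\beta/t)$ for every $t\le T$. This persists if a regularizer of Garber's type is added with a sufficiently small constant multiple of his weight. On the second, the minimizer has rank two, and re-optimizing over the *convex hull* of all computed rank-one matrices leaves error $\Omega(\beta/T)$ after $T$ iterations. Both bounds are tight.

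We also show that plain CG with line search has error $O(\beta/t^2)$, in any dimension, when the minimizer has rank one and the condition number is constant. Re-optimizing over the span can therefore square the number of iterations.

## 1 Introduction

The conditional gradient method minimizes a convex function over the unit-trace positive semidefinite matrices using one leading eigenvector per iteration. Its error after $t$ iterations is $O(\beta/t)$. The classical example showing that this is tight has a minimizer of rank larger than $t$ [2], so it says nothing about the low-rank problems for which the method is mainly used.

Garber [1] showed that low rank helps. His method regularizes the eigenvector problem towards a component of the current iterate, with weight $18\beta/(t+8)$. For an $\alpha$-strongly convex objective with minimizer $X^*$, its expected error is

$$O\Big(\min\Big\{\frac{\beta}{t},\ \Big(\frac{\beta\sqrt{\operatorname{rank}(X^*)}}{\alpha^{1/4}t}\Big)^{4/3},\ \Big(\frac{\beta}{\sqrt\alpha\,\lambda_{\min}(X^*)\,t}\Big)^2\Big\}\Big),$$

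where $\lambda_{\min}$ is the smallest non-zero eigenvalue.

It is natural to try to improve this result by dropping the regularizer, which requires knowing $\beta$, and making better use of the eigenvectors already computed. Fully corrective CG [3] re-optimizes the weights of all past extreme points, and converges linearly on polytopes [4]. For matrices one can re-optimize over the entire span of past vectors, as the GECO method does [5]. GECO is one of the heuristics that [1] lists as lacking a proof of a faster rate. We show that over the spectrahedron neither correction has a faster dimension-free rate in terms of the parameters above. Table 1 summarizes the results.

| Method | Rank of $X^*$ | Known bound | This work |
|---|---|---|---|
| Regularized CG [1] | constant | $O(\beta/T^2)$ in expectation | |
| CG with line search | 1 | $O(\beta/T)$ | $O(\beta/T^2)$ |
| Correction over the convex hull | 2 | $O(\beta/T)$ | $\Omega(\beta/T)$ |
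| Correction over the span | 1 | $O(\beta/T)$ | $\Omega(\beta/T)$ |

*Table 1: Worst-case error after $T$ iterations. The condition number is a sufficiently large constant, $\lambda_{\min}(X^*)$ is constant, the dimension is unrestricted, and no eigengap of the gradient is assumed.*

Linear rates have been obtained since [1] under further assumptions or with other steps. Block Frank–Wolfe [6] uses a regularized step of rank at least $\operatorname{rank}(X^*)$. The results of [7, 8, 9, 10] assume an eigengap of the gradient at the optimum. Garber [11] removes this assumption using a step that explicitly rotates a component of the iterate.

The closest negative results we know of are the following. Section 2.2 of [11] exhibits a point of error $h$ at which a single CG or away step gains only $O(h^2)$. Halbey et al. [12] prove an $\Omega(T^{-2})$ bound for line search on a disc. Pokutta [13] proves an $\Omega(T^{-2})$ bound for fully corrective CG on specially constructed strongly convex bodies. Bounds of order $T^{-2}$ leave open the possibility that correction matches the rate of [1]. To our knowledge, ours are the first $\Omega(1/T)$ bounds for these corrective methods in which the rank, $\lambda_{\min}(X^*)$ and the condition number are all constant.

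### 1.1 Paper organization

Section 2 fixes notation and states the interpolation theorem on which our constructions rely. Section 3 defines the methods, explains the idea and states the results. Section 4 contains the proofs.

## 2 Preliminaries and Notation

We write $\mathbb S_d$ for the symmetric $d\times d$ matrices and $\mathcal S_d=\{X\in\mathbb S_d: X\succeq0,\ \operatorname{Tr}X=1\}$. The trace inner product is $\bullet$, the Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean or spectral norm. We let $\mathbf{EV}(A)$ be a unit eigenvector for the largest eigenvalue of $A$. A *bottom eigenvector* belongs to the smallest eigenvalue, and we call it unique if that eigenvalue is simple. We write $x_+=\max\{x,0\}$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

### 2.1 Problem setting

We minimize over $\mathcal S_d$ a function $f:\mathbb S_d\to\mathbb R$ that is $\alpha$-strongly convex and $\beta$-smooth:

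$$\frac\alpha2\|Y-X\|_F^2\le f(Y)-f(X)-\nabla f(X)\bullet(Y-X)\le\frac\beta2\|Y-X\|_F^2 .$$

We put $\kappa=\beta/\alpha$ and $h_t=f(X_t)-f(X^*)$. A point $X$ of a convex set $\mathcal K$ is the unique minimizer over $\mathcal K$ if $\nabla f(X)\bullet(Y-X)\ge0$ for all $Y\in\mathcal K$.

### 2.2 Smooth strongly convex interpolation

We specify our objectives by finitely many triples $(X_i,G_i,f_i)$ consisting of a point, a gradient and a value. Define the *slack* and the *distance* between two triples by

$$D(i,j)=f_i-f_j-G_j\bullet(X_i-X_j),\qquad \operatorname{dist}(i,j)^2=\|X_i-X_j\|_F^2+\|G_i-G_j\|_F^2 .$$

Taylor, Hendrickx and Glineur [14, Theorem 4] prove that, for $0\le\alpha<\beta$, some $\alpha$-strongly convex and $\beta$-smooth function has these values and gradients if and only if, for all $i,j$,

$$D(i,j)\ge\frac{\beta^{-1}\|G_i-G_j\|_F^2+\alpha\|X_i-X_j\|_F^2-\frac{2\alpha}{\beta}(G_i-G_j)\bullet(X_i-X_j)}{2(1-\alpha/\beta)} .$$

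**Lemma 1.** Let $0<\sigma\le1/2$, and suppose $D(i,j)\ge\sigma\operatorname{dist}(i,j)^2$ for all $i,j$. For every $\beta>0$ there is a $\beta$-smooth and $\beta\sigma^2$-strongly convex $f$ with $f(X_i)=\beta\sigma f_i$ and $\nabla f(X_i)=\beta\sigma G_i$.

*Proof.* We have $(G_i-G_j)\bullet(X_i-X_j)=D(i,j)+D(j,i)\ge0$. Hence the criterion holds with parameters $\sigma$ and $1/\sigma$. Multiply the resulting function by $\beta\sigma$. ∎

## 3 Our Approach

### 3.1 Conditional gradient with correction

**Algorithm 1** (Corrective conditional gradient).

1. Input: a unit vector $x_0$. Set $X_0=x_0x_0^\top$.
2. For $t=0,1,\dots$:
   - Choose $R_t\succeq0$ with $\operatorname{range}(R_t)\subseteq\operatorname{range}(X_t)$.
   - Compute $v_t=\mathbf{EV}(-\nabla f(X_t)+R_t)$.
   - Let $X_{t+1}$ minimize $f$ over a set $\mathcal K_{t+1}$.

We consider three choices of $\mathcal K_{t+1}$:

- **Line search:** the segment between $X_t$ and $v_tv_t^\top$.
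- **Hull correction:** $\operatorname{conv}\{x_0x_0^\top,v_0v_0^\top,\dots,v_tv_t^\top\}$.
- **Span correction:** all $X\in\mathcal S_d$ with range in $\operatorname{span}\{x_0,v_0,\dots,v_t\}$.

With $R_t=0$ these are standard CG, fully corrective CG, and the spectrahedral form of GECO. The regularizers $\eta_t\beta X_t$ and $\eta_t\beta xx^\top$ considered in [1], where $x$ occurs in a rank-one decomposition of $X_t$, are both admissible. If $\|R_t\|=O(\beta/(t+1))$, the usual analysis with inexact linear minimization [2] gives $h_t=O(\beta/t)$ for all three choices.

### 3.2 Hiding a rotation behind decoys

Suppose that the error $h$ could be removed by rotating a heavy component of the iterate through an angle of order $\sqrt h$. If the gradient is large in the direction of rotation, this opportunity creates a negative eigenvalue of magnitude only $O(h)$. It can then be hidden behind *decoys*: directions with slightly more negative eigenvalues, each of which receives weight $O(h)$ and gains only $O(h^2)$.

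The difficulty is that strong convexity and low rank limit the total weight of the decoys to $O(\sqrt h)$, which is enough for only $h^{-1/2}$ iterations. In our constructions the correction itself overcomes this limit. It removes old decoys and performs a tiny part of the rotation, which changes the gradient just enough to create new ones.

**Theorem 1** (Span correction). There are universal constants $c>0$ and $\kappa_0$ with the following property. For every $\beta>0$ and $T\ge1$ there are a $\beta$-smooth, $(\beta/\kappa_0)$-strongly convex $f$ on $\mathbb S_{2T+3}$ with $\operatorname{rank}(X^*)=1$, and a unit vector $x_0$, such that every run of Algorithm 1 with span correction and $\|R_t\|\le c\beta/(t+1)$ satisfies

$$h_t\ge\frac{c\beta}{t+1}\qquad\text{for all }0\le t\le T .$$

**Theorem 2** (Hull correction). There are universal constants $c>0$ and $\kappa_0$ with the following property. For every $\beta>0$ and $T\ge1$ there are a dimension $d=O(T)$, a $\beta$-smooth, $(\beta/\kappa_0)$-strongly convex $f$ on $\mathbb S_d$ whose minimizer over $\mathcal S_d$ has non-zero eigenvalues $\frac12,\frac12$, and a unit vector $x_0$, such that Algorithm 1 with hull correction and $R_t=0$ satisfies $h_T\ge c\beta/T$.

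**Theorem 3** (Line search). Let $f$ be $\alpha$-strongly convex and $\beta$-smooth with $\operatorname{rank}(X^*)=1$. From any $x_0$, Algorithm 1 with line search and $R_t=0$ satisfies $h_t=O(\kappa^2\beta/t^2)$ for all $t\ge1$.

Several comments are in order.

- On the instance of Theorem 1, line search reaches in $O(\sqrt T)$ iterations an accuracy that span correction has not reached after $T$.

- The bound on $\|R_t\|$ in Theorem 1 has the right order. Take $R_t=\eta_t\beta X_t$ with Garber's $\eta_t=18/(t+8)$. For rank-one $X^*$, the calculation in [1, Section 3] gives $h_{t+1}\le(1-\eta_t+\kappa\eta_t^2)h_t$ whenever $\eta_t\le1$. For $t\ge36\kappa$ this factor is at most $1-9/(t+8)$, so the error then decays at least as fast as $t^{-9}$.

- The exponent in Theorem 3 is optimal. The set $\mathcal S_2$ is a disc whose boundary consists of the rank-one matrices, so the lower bound of [12] applies.

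- In both lower bounds every computed eigenvector is exact and unique up to sign. No adversarial tie-breaking is used.

- The instances depend on $T$ and need not be quadratic. The constant $\kappa_0$ is large and has not been optimized. We do not determine the rate of hull correction when $X^*$ has rank one.

## 4 Analysis

For each lower bound we write down the intended run, verify that the algorithm follows it, and check the hypothesis of Lemma 1. Both constructions use tridiagonal chains, an idea familiar from classical first-order lower bounds [15]. The two constructions use separate notation.

### 4.1 A slow run of span correction

Let $N=2T+2$, and let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Put $V_t=\operatorname{span}\{e_0,\dots,e_t\}$ and $\mathcal E=\operatorname{span}\{e_1,\dots,e_N\}$. Define $J$ and $M=J^{-1}$ on $\mathcal E$ by

$$z^\top Jz=\sum_{k=1}^Nz_k^2+\sum_{k=1}^{N-1}\frac{\big((k+1)z_{k+1}-kz_k\big)^2}{k}.$$

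Let $q_0=0$, $q_1=e_1$, and $q_{k+1}=Je_k/\|Je_k\|$ for $1\le k<N$. For $0\le t\le T$ define a vector $p_t$ and a symmetric matrix $M_t$ on $\mathcal E$ by

$$p_t=\sum_{k=t+2}^N\frac{e_k}{k},\qquad z^\top M_tz=\min_{w\in\operatorname{span}\{q_t,q_{t+1}\}}(z-w)^\top M(z-w).$$

**Lemma 2.** For $0\le t\le T$:

1. The vector $q_{t+1}\in V_{t+1}$ has at most three non-zero entries, $|e_{t+1}^\top q_{t+1}|\ge\frac14$, and $q_{t+1}^\top Mq_{t+1}\le\frac1{t+1}$.
2. We have $0\preceq M_t\preceq M\preceq I$, $M_tq_t=M_tq_{t+1}=0$, and $\|M-M_t\|_F=O(\frac1{t+1})$.
3. For all $z\in\mathcal E$, $(p_t^\top z)^2\le\frac2{t+1}z^\top M_tz$.

*Proof.* The matrix $J\succeq I$ is tridiagonal, with $J_{k,k+1}=-(k+1)$, $J_{11}=2$, and $2k+2\le J_{kk}\le2k+3$ for $2\le k<N$. Hence $\|Je_k\|\le4(k+1)$ and $q_{k+1}^\top Mq_{k+1}=J_{kk}/\|Je_k\|^2\le1/J_{kk}$. This gives part 1, whose case $t=0$ is immediate.

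In part 2 only the norm bound needs proof. The matrix $M-M_t$ has rank at most two and norm at most one, which suffices for $t\le2$. For $t\ge3$ it equals $E(E^\top JE)^{-1}E^\top$ with $E=[e_{t-1},e_t]$. Gershgorin's theorem gives $E^\top JE\succeq tI$.

For part 3, only the term $k=t+1$ survives in the second sum defining $p_t^\top Jp_t$. Thus $p_t^\top Jp_t=\|p_t\|^2+\frac1{t+1}\le\frac2{t+1}$. For $w\in\operatorname{span}\{q_t,q_{t+1}\}$ we have $p_t^\top z=p_t^\top(z-w)$, so Cauchy–Schwarz gives

$$(p_t^\top z)^2\le(p_t^\top Jp_t)\,(z-w)^\top M(z-w).$$

Minimize over $w$. ∎

Let $\gamma\in(0,\frac14)$ be a small universal constant, fixed in Lemma 4. The constants in $O(\cdot)$ do not depend on it. For $0\le t\le N$ put

$$y_t=e_0+\gamma^3\sum_{k=1}^t\frac{e_k}{k},\qquad x_t=\frac{y_t}{\|y_t\|},\qquad \Pi_tu=u-(e_0^\top u)y_t .$$

Then $1\le\|y_t\|^2\le2$. The map $\Pi_t$ takes values in $\mathcal E$, fixes $\mathcal E$, and annihilates $x_t$. For $0\le t\le T$ the intended iterate is

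$$X_t=(1-\mu_t)x_tx_t^\top+\mu_tq_tq_t^\top,\qquad \mu_0=0,\quad \mu_t=\gamma^5/t\ \ (t\ge1).$$

Let $v_t$ be the normalized component of $q_{t+1}$ orthogonal to $\operatorname{range}(X_t)=\operatorname{span}\{x_t,q_t\}$. This range lies in $V_t$, so Lemma 2 gives $|e_{t+1}^\top v_t|\ge\frac14$ and $v_t^\top q_{t+1}\ge\frac14$. Put $b_t=e_{t+1}/(e_{t+1}^\top v_t)$, so that $\|b_t\|\le4$ and $b_t^\top v_t=1$. The intended gradient is

$$G_t=\frac{B_t}{t+1}+\gamma S_t,$$

where

$$B_t=b_tb_t^\top-b_tv_t^\top-v_tb_t^\top,\qquad S_t=\Pi_t^\top M_t\Pi_t-x_tp_t^\top-p_tx_t^\top .$$

The minimizer will have index $N$. We define $X_N$ and $G_N$ by the same formulas, with $\mu_N=0$, $B_N=0$, $p_N=0$ and $M_N=M$. Finally, for $t\in\mathcal I=\{0,\dots,T\}\cup\{N\}$, let

$$f_t=\frac{\gamma^5}{40}\sum_{k=t+1}^N\frac1{k^2}.$$

**Lemma 3.** For $t\in\mathcal I$, the matrix $G_t$ is positive semidefinite on $V_t$, and $G_t\bullet X_t=0$. If $t\le T$ and $R\succeq0$ has range in $\operatorname{range}(X_t)$ and $\|R\|\le\frac1{2(t+1)}$, then $v_t$ is the unique bottom eigenvector of $G_t-R$.

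*Proof.* Since $b_t$ and $p_t$ are orthogonal to $V_t$,

$$u^\top G_tu=\gamma(\Pi_tu)^\top M_t(\Pi_tu)\qquad\text{for }u\in V_t. \tag{1}$$

This also holds for $t=N$. The right side is non-negative and vanishes on $\operatorname{range}(X_t)$, which proves the first claim.

We have $\Pi_tv_t\in\operatorname{span}\{q_t,q_{t+1}\}$, and $v_t$ is orthogonal to $x_t$ and $p_t$. Hence $S_tv_t=0$. Also $B_tv_t=-v_t$ and $Rv_t=0$. So $v_t$ is an eigenvector of $G_t-R$ with eigenvalue $-\frac1{t+1}$.

Let $u\perp v_t$ be a unit vector, and put $r=(\Pi_tu)^\top M_t(\Pi_tu)$. Then $u^\top B_tu=(b_t^\top u)^2\ge0$. Since $p_t^\top u=p_t^\top\Pi_tu$, Lemma 2 gives

$$u^\top S_tu\ge r-2\sqrt{\tfrac{2r}{t+1}}\ge-\tfrac2{t+1}.$$

Therefore $u^\top(G_t-R)u\ge-\frac{2\gamma+1/2}{t+1}>-\frac1{t+1}$. ∎

**Lemma 4.** For a small enough universal $\gamma$, the triples $(X_t,G_t,f_t)_{t\in\mathcal I}$ satisfy the hypothesis of Lemma 1 with a universal $\sigma$.

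*Proof.* Fix $s<t$ in $\mathcal I$, and put $\Delta=\sum_{k=s+1}^tk^{-2}\ge(s+1)^{-2}$.

*Distance.* We have $\|x_s-x_t\|\le\|y_s-y_t\|=\|\Pi_s-\Pi_t\|_F=\gamma^3\sqrt\Delta$ and $\|p_s-p_t\|\le\sqrt\Delta$. For $j\in\{s,t\}$, each of $\mu_j$, $\|B_j\|_F/(j+1)$ and $\|M-M_j\|_F$ is $O(\frac1{s+1})=O(\sqrt\Delta)$. Hence $\operatorname{dist}(s,t)^2=O(\Delta)$.

*The later gradient at the earlier point.* We have $\Pi_tx_s=(y_s-y_t)/\|y_s\|$. For $s\ge1$ we also have $\mu_sq_s^\top M_tq_s\le\gamma^5/s^2\le4\gamma^5\Delta$. Equation (1) therefore gives

$$G_t\bullet X_s\le5\gamma^6\Delta. \tag{2}$$

*The earlier gradient at the later point.* Put $\Delta'=\Delta-(s+1)^{-2}$. Since $B_sx_s=0$, we have $|x_t^\top B_sx_t|=O(\gamma^6\Delta)$. Moreover,

$$\|\Pi_sx_t\|^2\le\gamma^6\Delta,\qquad 2(x_s^\top x_t)(p_s^\top x_t)=\frac{2\|y_s\|\gamma^3\Delta'}{\|y_t\|^2}\ge\gamma^3\Delta'.$$

Thus $x_t^\top G_sx_t\le-\gamma^4\Delta'+O(\gamma^6\Delta)$. For the second component of $X_t$ there are two cases.

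- Suppose $t=s+1$. Then $t\le T$ and $q_t^\top S_sq_t=0$. The matrix $B_s$ annihilates $\operatorname{range}(X_s)$, so $q_t^\top B_sq_t=-(v_s^\top q_t)^2\le-\frac1{16}$. Hence $\mu_tq_t^\top G_sq_t\le-\gamma^5\Delta/16$.

- Suppose $t\ge s+2$. Then $\Delta'\ge\Delta/5$. If $t=N$, then $\mu_t=0$. Otherwise $q_t^\top M_sq_t\le1/t$, and $|p_s^\top q_t|\le3/(s+2)$ because $q_t$ has at most three non-zero entries. Hence $|\mu_tq_t^\top G_sq_t|=O(\gamma^5/(s+1)^2)=O(\gamma^5\Delta)$.

For small enough $\gamma$, both cases give

$$G_s\bullet X_t\le-\gamma^5\Delta/20. \tag{3}$$

Now $f_s-f_t=\gamma^5\Delta/40$ and $G_j\bullet X_j=0$. By (2) and (3), both $D(s,t)$ and $D(t,s)$ are at least $\gamma^5\Delta/80$ for small enough $\gamma$. Comparing with the distance bound proves the lemma. ∎

*Proof of Theorem 1.* Let $f$ be given by Lemmas 1 and 4. By Lemma 3, $X_t$ minimizes $f$ over the matrices of $\mathcal S_{N+1}$ with range in $V_t$. In particular $X^*=X_N$, which has rank one.

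Start from $x_0=e_0$, and suppose $\|R_t\|\le\frac{\beta\sigma}{2(t+1)}$. If the current iterate is $X_t$ and the current span is $V_t$, the algorithm computes $\pm v_t$. The span becomes $V_{t+1}$, so the next iterate is $X_{t+1}$. By induction, for $t\le T$,

$$h_t=\beta\sigma f_t\ge\frac{\beta\sigma\gamma^5}{40}\Big(\frac1{t+1}-\frac1{N+1}\Big)\ge\frac{\beta\sigma\gamma^5}{80(t+1)}.$$

Take $c=\sigma\gamma^5/80$ and $\kappa_0=\sigma^{-2}$. ∎

### 4.2 A slowly moving block for hull correction

Hull correction cannot form linear combinations of vectors, so it needs a different construction. We first build a block in which a heavy component is renewed over about $\sqrt T$ steps. Section 4.3 inserts about $\sqrt T$ decoys between consecutive steps.

Let $m$ be an integer exceeding a large universal constant, and put

$$n=m^2,\qquad \delta=1/n,\qquad \mu=10^{-4},\qquad \theta=\mu\delta^2(2n+1)\le3\mu\delta,\qquad \langle l\rangle=\min\{|l|,m\}.$$

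For $c=(c_0,\dots,c_n)$, with the convention $c_{n+1}=0$, let

$$\Sigma(c)=\sum_{k=0}^nc_k,\qquad |c|_H^2=\frac{c_0^2}{m}+\sum_{k=1}^n\Big(c_k^2+n(c_{k+1}-c_k)^2\Big).$$

Choose a basis $u_0,\dots,u_n$ of $\mathbb R^{n+1}$ whose Gram matrix is the positive definite form

$$\Big\|\sum_kc_ku_k\Big\|^2=(1-\theta)\Sigma(c)^2+\mu\delta^2|c|_H^2. \tag{4}$$

Then $\rho_k=\|u_k\|^2$ equals $1$ for $k\ge2$, and $\rho_0,\rho_1\in[1-\theta,1]$.

Put $\nu_k=1-\frac{k}{10n}$ and $F_l=\delta(m-\langle l\rangle)$, so that $\sum_{l\in\mathbb Z}F_l=1$. Define a symmetric matrix $C$, indexed by $0,\dots,n$, by

$$C_{kk}=\nu_k-\frac{F_0}{20},\qquad C_{kt}=-\frac{F_{t-k}}{20}+\nu_t(1-\rho_k)\quad(k<t).$$

In each row the $F$ terms contribute at most $1/20$ in absolute value, and the $\rho$ terms at most $n\theta\le3\mu$. Thus $C$ is positive definite and its absolute row sums are at most $2$. Let $\xi_0,\dots,\xi_n$ be linearly independent vectors with Gram matrix $C$. For any vector $\xi$ in their span, define $Q[\xi]\succeq0$ by

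$$u^\top Q[\xi]u=\delta^2\Big\|\sum_kc_k(\xi_k-\xi)\Big\|^2\qquad\text{for }u=\sum_kc_ku_k .$$

Let $w_j=\frac{12j(m-j)^2}{m^2(m^2-1)}$ for $1\le j\le m$, and $w_j=0$ for all other integers. Direct summation gives $\sum_jw_j=1$ and $\sum_jjw_j=\frac{2(m^2+1)}{5m}\le0.42m$. For $1\le t\le n$ the iterate and gradient of this block are

$$Y_t=\sum_jw_j\,u_{(t-j)_+}u_{(t-j)_+}^\top,\qquad A_t=Q[\xi_t]-2\delta^2\nu_tI .$$

**Lemma 5.** For $1\le s,t\le n$:

1. The vector $u_t$ is the unique bottom eigenvector of $A_t$, with eigenvalue in $[-2\delta^2,-1.8\delta^2]$.
2. We have $u_k^\top A_tu_k\ge0$ for $k<t$, and $A_t\bullet Y_t=0$.
3. We have $\delta^2(\nu_s-\nu_t)-A_t\bullet Y_s\ge\delta^3\langle s-t\rangle/200$.

*Proof.* By linear independence, the kernel of $Q[\xi_t]$ is spanned by $u_t$. This gives part 1.

Let $\psi(l)=l-\langle l\rangle$. This function is non-decreasing and vanishes on $[0,m]$. For $k<t$, the definition of $C$ gives

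$$\|\xi_k-\xi_t\|^2=\nu_k+\nu_t-\frac{\delta\langle t-k\rangle}{10}-2\nu_t(1-\rho_k).$$

Using this identity also with $k$ and $t$ exchanged, and noting that $\rho_k=1$ when $k>t$, we obtain

$$u_k^\top A_tu_k\le\frac{\delta^3}{10}\psi(t-k)-1.7\delta^2\,\mathbf 1_{k=t}, \tag{5}$$

with equality for $k<t$. Part 2 follows.

By (5) and monotonicity of $\psi$, the left side of part 3 is at least

$$\frac{\delta^3}{10}\sum_jw_j\big(\langle t-s+j\rangle-j\big)+1.7\delta^2w_{s-t}.$$

Put $l=|s-t|$.

- If $s\le t$, the bracket equals $\min\{l,m-j\}\ge\langle l\rangle(1-j/m)$. The sum is therefore at least $0.58\langle l\rangle$.
- If $s>t$ and $l\le0.9m$, the bracket is at least $-l$, and $w_l\ge0.12\,l\delta$. The whole expression is at least $0.1\,l\delta^3$.
- If $s>t$ and $l>0.9m$, the bracket is at least $\langle l\rangle-2j$. The sum is at least $0.06m$.

Each case gives part 3. ∎

**Lemma 6.** For $1\le s,t\le n$, we have $\|Y_s-Y_t\|_F^2+\|A_s-A_t\|_F^2=O(\delta^3\langle s-t\rangle)$.

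*Proof.* Assume $L=\langle s-t\rangle\ge1$.

*Iterates.* Let $\hat b_k=w_{s-k}-w_{t-k}$ for $k\in\mathbb Z$. Then $Y_s-Y_t=\sum_kb_ku_ku_k^\top$, where $b_k=\hat b_k$ for $k\ge1$ and $b_0=\sum_{k\le0}\hat b_k$. In particular $\Sigma(b)=0$.

Let a prime denote the sequence of consecutive differences. From the formula for $w$, both $\|w\|_\infty$ and $\|w'\|_1$ are $O(1/m)$, and both $\|w'\|_\infty$ and $\|w''\|_1$ are $O(\delta)$. Hence

$$\|\hat b\|_\infty=O(1/m),\quad\|\hat b\|_1=O(L/m),\quad\|\hat b'\|_\infty=O(\delta),\quad\|\hat b'\|_1=O(\delta L).$$

It follows that

$$|b|_H^2\le\|\hat b\|_1^2/m+\|\hat b\|_1\|\hat b\|_\infty+n\|\hat b'\|_1\|\hat b'\|_\infty=O(\delta L).$$

By (4), $u_k^\top u_l=1-\theta+\Gamma_{kl}$, where $\Gamma$ is the matrix of the form $\mu\delta^2|\cdot|_H^2$. It is tridiagonal with entries $O(\delta)$, and the only non-zero entry in row $0$ is $\mu\delta^2/m$. Since $\Sigma(b)=0$,

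$$\|Y_s-Y_t\|_F^2=2(1-\theta)\,b^\top\Gamma b+\sum_{k,l}b_kb_l\Gamma_{kl}^2=O(\delta^2|b|_H^2)=O(\delta^3L).$$

*Gradients.* Let $u=\sum_kc_ku_k$ be a unit vector. By (4), $|\Sigma(c)|=O(1)$ and $|c|_H=O(1/\delta)$. Expanding the definition of $Q$,

$$u^\top(Q[\xi_s]-Q[\xi_t])u=\delta^2\Sigma(c)\Big(2(Cc)_t-2(Cc)_s+(\nu_s-\nu_t)\Sigma(c)\Big). \tag{6}$$

We claim that $|(Cc)_s-(Cc)_t|=O(\sqrt{\delta L}\,|c|_H)$, and check the three parts of $C$ separately.

- For $k\ge1$ we have $c_k^2\le\sum_{j\ge k}|c_{j+1}^2-c_j^2|\le|c|_H^2/m$. Also $(c_s-c_t)^2\le\delta|s-t|\,|c|_H^2$. Together these give $|c_s-c_t|\le2\sqrt{\delta L}\,|c|_H$. Since $|\nu_s-\nu_t|\le L/m$, we get $|\nu_sc_s-\nu_tc_t|\le3\sqrt{\delta L}\,|c|_H$.

- We have $|F_{s-k}-F_{t-k}|\le\delta L$, and this difference is non-zero for at most $4m$ indices. By Cauchy–Schwarz and $|c_0|\le\sqrt m\,|c|_H$, the $F$ terms contribute at most $3\delta L\sqrt m\,|c|_H\le3\sqrt{\delta L}\,|c|_H$.

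- The $\rho$ terms contribute at most $2\theta\sum_k|c_k|=O(\sqrt\delta\,|c|_H)$.

Thus (6) is $O(\sqrt{\delta^3L})$ in absolute value. It is a product of two linear forms, so its matrix has rank at most two and satisfies the same bound in Frobenius norm. The multiples of $I$ in $A_s$ and $A_t$ have Frobenius norm $O(\delta^2\sqrt n)=O(\delta^{3/2})$. ∎

**Lemma 7.** There are a unit vector $u_*$ and a matrix $A_*\succeq0$ with $A_*u_*=0$ such that, for $1\le t\le n$,

$$\|Y_t-u_*u_*^\top\|_F+\|A_t-A_*\|_F=O(\delta),$$

and both $A_*\bullet Y_t$ and $-u_*^\top A_tu_*$ equal $\delta^2(\nu_t+O(1/m))$.

*Proof.* Put

$$\bar u=\sum_jw_ju_{m+1-j},\qquad u_*=\bar u/\|\bar u\|,\qquad \xi_*=\sum_jw_j\xi_{m+1-j},\qquad A_*=Q[\xi_*].$$

Then $A_*u_*=0$ and $1-\theta\le\|\bar u\|^2\le1$. The matrix $Y_{m+1}-\bar u\bar u^\top$ is positive semidefinite with trace at most $\theta$, so $\|Y_{m+1}-u_*u_*^\top\|_F\le2\theta$. The form $\sum_jw_jQ[\xi_{m+1-j}]-A_*$ is a multiple of $\Sigma(c)^2$ with coefficient $O(\delta^2)$. Since $\delta^3m\le\delta^2$, Lemma 6 now gives the distance bound.

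For every $k$ we have $|\xi_k^\top\xi_*|\le2\|w\|_\infty=O(1/m)$, and hence $\|\xi_*\|^2=O(1/m)$. So $\|\xi_k-\xi_*\|^2=\nu_k+O(1/m)$. The remaining claims follow from

$$A_*\bullet Y_t=\delta^2\sum_jw_j\|\xi_{(t-j)_+}-\xi_*\|^2,\qquad u_*^\top A_tu_*=\delta^2\frac{\|\xi_*-\xi_t\|^2}{\|\bar u\|^2}-2\delta^2\nu_t .\qquad∎$$

### 4.3 Proof of Theorem 2

We work in $\mathbb R^{n+1}\oplus\mathbb R^2\oplus\mathbb R^{n^2}$, and identify vectors in a summand with their images in the sum. The first block is the one just constructed.

The second block holds a rotation that the algorithm does not find during the run. Let

$$a=\begin{pmatrix}1\\0\end{pmatrix},\quad a_*=\frac{1}{\sqrt{1+\delta^2/4}}\begin{pmatrix}1\\ \delta/2\end{pmatrix},\quad K=\begin{pmatrix}0&-\delta\\-\delta&1\end{pmatrix},\quad K_*=\begin{pmatrix}\delta^2/4&-\delta/2\\-\delta/2&1\end{pmatrix}.$$

Then $K\succeq-\delta^2I$, $K_*\succeq0$ and $K_*a_*=0$. Moreover,

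$$a^\top Ka=0,\qquad a^\top K_*a=\tfrac14\delta^2,\qquad a_*^\top Ka_*=-\tfrac34\delta^2+O(\delta^4). \tag{7}$$

The third block has an orthonormal basis of decoys $z_1,\dots,z_{n^2}$.

**The main states.** These are the pairs $(1,i)$ with $1\le i\le n$ and the pairs $(t,i)$ with $2\le t\le n$ and $0\le i\le n$, in lexicographic order. In state $(t,i)$ the algorithm will have found the first $r=(t-1)n+i$ decoys. Put

$$\omega=\frac{1-\mu\delta}{2},\qquad \zeta_t=1-\omega-\omega\operatorname{Tr}Y_t\in[\mu\delta,3\mu\delta],$$

$$Z_{t,i}=\frac{\zeta_t}{\min\{r,n\}}\sum_{k=(r-n)_++1}^{r}z_kz_k^\top,\qquad E_{t,i}=-\delta^2\sum_{l=i+1}^n\Big(4-\frac ln\Big)z_{(t-1)n+l}z_{(t-1)n+l}^\top .$$

Let $\lambda_i=3\delta(\frac1i-\frac1n)$, and let $P_i$ be the orthogonal projection onto $\operatorname{span}\{u_0,a,z_1,\dots,z_i\}$. The triple of state $(t,i)$ is

$$\begin{aligned}X_{t,i}&=\omega Y_t\oplus\omega aa^\top\oplus Z_{t,i},\\ G_{t,i}&=(A_t\oplus K\oplus E_{t,i})+\mathbf 1_{t=1}\lambda_iP_i,\\ f_{t,i}&=\omega\delta^2(\nu_t+\tfrac12)+\phi_{t,i},\end{aligned}$$

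where $\phi_{1,i}=\mu\delta^2(\frac1i-\frac1n)$ and $\phi_{t,i}=\mu\delta^4(n-i)$ for $t\ge2$.

**The minimizer and the two initial states.** Put $x_0=u_0/\|u_0\|$ and $\bar G=A_1\oplus\operatorname{diag}(0,1)\oplus0$. Note that $x_0^\top\bar Gx_0=0$, $\bar Ga=\bar Gz_1=0$ and $\bar G\succeq-2\delta^2I$. The remaining triples are as follows.

| State | Point | Gradient | Value |
|---|---|---|---|
| I | $x_0x_0^\top$ | $\bar G+x_0x_0^\top-aa^\top-2z_1z_1^\top$ | $1/2$ |
| II | $\frac12(x_0x_0^\top+z_1z_1^\top)$ | $\bar G-aa^\top$ | $1/4$ |
| $*$ | $\frac12u_*u_*^\top\oplus\frac12a_*a_*^\top\oplus0$ | $A_*\oplus K_*\oplus0$ | $0$ |

**Lemma 8.** These triples satisfy the hypothesis of Lemma 1 with a universal $\sigma$.

*Proof.* For any main states $p=(s,i)$ and $q=(t,j)$,

$$D(p,q)=\omega\big[\delta^2(\nu_s-\nu_t)-A_t\bullet Y_s\big]+\phi_p-\phi_q-E_q\bullet Z_p+\mathbf 1_{t=1}\lambda_j\,(I-P_j)\bullet X_p. \tag{8}$$

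The last two terms are non-negative. With $L=\langle s-t\rangle$, Lemma 5 shows that the first term is at least $\delta^3L/500$. In Cases 1–4, let $p$ precede $q$.

*Case 1: $s=t\ge2$.* Here $\phi_p-\phi_q=\mu\delta^4(j-i)$ and $-E_p\bullet Z_q\ge3\mu\delta^4(j-i)$. Both slacks are therefore at least $\mu\delta^4(j-i)$. The two triples differ in $O(j-i)$ diagonal entries of size $O(\delta^2)$, so the squared distance is $O(\delta^4(j-i))$.

*Case 2: $s=t=1$.* Put $\Delta=\frac1i-\frac1j$, so that $\phi_p-\phi_q=\mu\delta^2\Delta$. The matrix $Z_q$ puts weight at least $\mu\delta(1-i/j)$ on $z_{i+1},\dots,z_j$. The last two terms of $D(q,p)$ thus sum to at least

$$(3\delta^2+\lambda_i)\,\mu\delta(1-i/j)=3\mu\delta^2\Delta .$$

Both slacks are at least $\mu\delta^2\Delta$. The squared distance is $O(\delta^2\Delta)$, because

$$\|Z_p-Z_q\|_F^2=\zeta_1^2\Delta,\qquad \|E_p-E_q\|_F^2\le16\delta^4(j-i)\le16\delta^2\Delta,$$

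$$\|\lambda_iP_i-\lambda_jP_j\|_F^2=9\delta^2\Delta^2(i+2)+\lambda_j^2(j-i)\le36\delta^2\Delta .$$

*Case 3: $2\le s<t$.* Here $|\phi_p-\phi_q|\le\mu\delta^3$, so both slacks are at least $\delta^3L/1000$. Each of $Z_p,Z_q,E_p,E_q$ has squared Frobenius norm $O(\delta^3)$. By Lemma 6 the squared distance is $O(\delta^3L)$. The same distance bound holds for $p=(1,n)$.

*Case 4: $1=s<t$.* The matrix $Z_q$ puts weight at least $\mu\delta(1-i/n)$ outside $z_1,\dots,z_i$. The last term of $D(q,p)$ is therefore at least

$$3\phi_p(1-i/n)\ge3\phi_p-3\mu\delta^3 .$$

By (8), both slacks are at least $\phi_p+\delta^3L/1000$. Passing through the state $(1,n)$ and using Cases 2 and 3, the squared distance is $O(\phi_p+\delta^3L)$.

*Case 5: a main state $p=(t,i)$ and the state $*$.* Lemma 7 and (7) give

$$G_*\bullet X_p=\tfrac{\delta^2}2\big(\nu_t+\tfrac14+O(\tfrac1m)\big),\qquad -G_p\bullet(X_*-X_p)\ge\tfrac{\delta^2}2\big(\nu_t+\tfrac34-O(\tfrac1m)\big).$$

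Since $G_*\bullet X_*=0$ and $0\le\phi_p\le\mu\delta^2$, both slacks are at least $\delta^2(\frac18-\mu-O(\frac1m))\ge\delta^2/10$. The matrices $Z_p$, $E_p$, $\mathbf 1_{t=1}\lambda_iP_i$, $K-K_*$ and $aa^\top-a_*a_*^\top$ all have Frobenius norm $O(\delta)$. With Lemma 7, the squared distance is $O(\delta^2)$.

*Case 6: pairs involving I or II.* Direct calculation gives $D(\mathrm I,\mathrm{II})=\frac14$ and $D(\mathrm{II},\mathrm I)=\frac54$. Let $p$ be a main state or $*$. By the distance bound in Case 5,

$$\|X_p-\tfrac12(x_0x_0^\top+aa^\top)\|_F+\|G_p-\bar G\|_F=O(\delta).$$

Also $f_p$ and $G_p\bullet X_p$ are $O(\delta)$, and hence so is $\bar G\bullet X_p$. It follows that both slacks between $p$ and I equal $\frac12+O(\delta)$, and both slacks between $p$ and II equal $\frac14+O(\delta)$. All distances in this case are $O(1)$. ∎

*Proof of Theorem 2.* Let $f$ be given by Lemmas 1 and 8. Since $G_*\succeq0$ and $G_*\bullet X_*=0$, the minimizer is $X_*$. Its non-zero eigenvalues are $\frac12,\frac12$. We show that the algorithm started at $x_0$ visits I, II, and then the main states in order.

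In state I the unique bottom eigenvector is $z_1$. The quadratic form of $G_{\mathrm{II}}$ vanishes at $x_0$ and at $z_1$, so the correction gives state II. There the unique bottom eigenvector is $a$.

Suppose that the vectors found so far are $a$, the decoys $z_1,\dots,z_{(t-1)n+i}$, and the normalizations of $u_0,\dots,u_{t-1}$. The matrix $X_{t,i}$ lies in the corresponding convex hull.

- If $t=1$, the form of $G_{t,i}$ takes the same value $\lambda_i$ at all these vectors.
- If $t\ge2$, Lemma 5 shows that it is non-negative at all of them and that $G_{t,i}\bullet X_{t,i}=0$.

In either case the correction gives $X_{t,i}$.

If $i<n$, the unique bottom eigenvector of $G_{t,i}$ is the next decoy. Its eigenvalue is at most $-3\delta^2$ and is strictly below those of the other decoys. The first two blocks have eigenvalues at least $-2\delta^2$, and the term $\lambda_iP_i\succeq0$, when present, annihilates this decoy. If $i=n$, the terms $E_{t,n}$ and $\lambda_nP_n$ vanish. The unique bottom eigenvector is then $u_t$, by Lemma 5 and $K\succeq-\delta^2I$. This completes the induction.

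There are at least $n^2=m^4$ main states, and every visited state has error at least $\beta\sigma\delta^2/2=\beta\sigma/(2m^4)$. Choose $m$ to be the larger of $\lceil T^{1/4}\rceil$ and the required universal constant. Then $h_T=\Omega(\beta/T)$, and the dimension is $n^2+n+3=O(T)$. ∎

### 4.4 Proof of Theorem 3

Write $X^*=xx^\top$, and let $\eta_t$ be the step chosen by the line search. Put

$$r_t=1-x^\top X_tx,\qquad s_t=1-(x^\top v_t)^2,\qquad \ell_t=\|v_tv_t^\top-X_t\|_F,$$

$$g_t=(X_t-v_tv_t^\top)\bullet\nabla f(X_t)\ge h_t .$$

Every $X\in\mathcal S_d$ satisfies $(1-x^\top Xx)^2\le\|X-X^*\|_F^2\le2(1-x^\top Xx)$. Together with strong convexity and the update rule, this gives

$$r_t\le\sqrt{2h_t/\alpha},\qquad \ell_t^2\le4(r_t+s_t),\qquad r_{t+1}=(1-\eta_t)r_t+\eta_ts_t. \tag{9}$$

Suppose that $h_p,\dots,h_{p+k}$ all lie in $(H/2,H]$, and let $p\le t<p+k$. Then $g_t\le\beta\ell_t^2$, since otherwise a full step would halve the error. Smoothness therefore gives

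$$\eta_t\ge\frac{g_t}{\beta\ell_t^2},\qquad h_t-h_{t+1}\ge\frac{g_t^2}{2\beta\ell_t^2}.$$

Strong convexity on the segment gives $h_t-h_{t+1}\ge\alpha\eta_t^2\ell_t^2/2$. Taking the geometric mean of the two decrease bounds,

$$h_t-h_{t+1}\ge\frac{\eta_tg_t}{2\sqrt\kappa}\ge\frac{\eta_tH}{4\sqrt\kappa}.$$

Hence $\sum_{t=p}^{p+k-1}\eta_t\le2\sqrt\kappa$. On the other hand, (9) gives

$$\frac H2\le g_t\le\beta\eta_t\ell_t^2\le4\beta\,(r_{t+1}-r_t+2\eta_tr_t).$$

Summing over $t$ yields $kH/2\le4\beta(1+4\sqrt\kappa)\sqrt{2H/\alpha}$, that is, $k=O(\kappa\sqrt{\beta/H})$.

The errors are non-increasing, and comparison with a full first step shows that $h_1\le\beta$. Adding the bounds for $H=\beta,\beta/2,\beta/4,\dots$ gives $t=O(\kappa\sqrt{\beta/h_t})$ whenever $h_t>0$. This is the claimed rate. ∎
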